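# Solving regular generalized semi-symmetric tensor equations is PromiseUEOPL-complete

Claude

*Autonomous unpublished manuscript*

**Abstract:** Least-squares methods for generalized semi-symmetric tensor equations find stationary points, and a stationary point is a solution if the Jacobian is nonsingular there. This paper determines the complexity of that favorable case. A real equation is called regular if its initial level set is bounded, its solution is unique, and its inverse Jacobian is bounded on the level set by a number given in binary. For every fixed order $m\ge3$, approximately solving regular equations is shown to be polynomial-time equivalent to Sink-of-Verifiable-Line, and hence complete for the class PromiseUEOPL. For $m\ge4$, hardness persists when the tensors are symmetric with positive integer entries and the equation is given by a diffeomorphism of $\mathbb R^n$ whose Jacobian determinant has modulus at least one everywhere. In particular, if indistinguishability obfuscation and one-way permutations exist, explicit cubic diffeomorphisms cannot be approximately inverted in polynomial time. The hard instances are allowed exponentially large entries and condition bounds.

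**Keywords:** generalized tensor equations; semi-symmetric tensors; nonsingular Jacobian; global inverse function theorem; unique end of potential line

**Mathematics Subject Classification:** 90C60, 68Q17, 65H10, 15A69

## 1. Introduction

Equations built from tensor-vector products arise in numerical partial differential equations and in higher-order Markov models [1, 2]. The homogeneous form is

$$\mathcal A x^{m-1}=b,\qquad (\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}. \tag{1}$$

Ding and Wei [1] treated M-tensors, Li et al. [3] developed splitting methods, and Lv and Ma [4] gave a Levenberg-Marquardt method for semi-symmetric tensors. Models such as multilinear PageRank [2] contain terms of several orders. They lead to the Generalized Semi-Symmetric Tensor Equations (GSTEs)

$$F(x):=\mathcal A_mx^{m-1}+\mathcal A_{m-1}x^{m-2}+\cdots+\mathcal A_2x-b=0. \tag{2}$$

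Yan et al. [5] proved existence theorems for (2) under conditions on the leading tensor. Xu et al. [6] applied a modified limited-memory BFGS (ML-BFGS) method to $f=\frac12\|F\|^2$. They proved $\liminf\|\nabla f(x_k)\|=0$ when the initial level set is bounded, noted that a stationary point with a nonsingular Jacobian is a solution, and proposed uniqueness conditions as a subject for further work.

These three conditions remove the usual obstacles to solving (2). The iterates cannot escape, no spurious stationary point can attract them, and only one solution exists. It is natural to ask whether (2) can then be solved in polynomial time, as a nonsingular linear system can.

Known complexity results do not answer this question. Hillar and Lim [7] proved NP-hardness of many tensor problems in which a solution need not exist. Bürgisser and Cucker [8] and Aldi et al. [9] studied the search for complex roots. For monotone operators on bounded convex sets, the ellipsoid method depends only logarithmically on the accuracy and the Lipschitz constant, and Daskalakis et al. [10] recently obtained polynomial time for $\ell_p$-contractions with even $p$. Finding a constrained stationary point is CLS-complete [11], even for explicit polynomials [12, 13], but these instances carry no uniqueness guarantee. Hubáček and Yogev [14] proved cryptographic hardness of continuous local search for objectives described by circuits. Fearnley et al. [15] introduced the class UEOPL and its promise version for problems with unique solutions. It contains P-matrix linear complementarity and simple stochastic games, and its complete problems in [15] are discrete problems described by circuits.

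This paper proves that, for every fixed $m\ge3$, solving (2) under the three conditions is PromiseUEOPL-complete, provided that a bound on the inverse Jacobian is part of the input. For $m\ge4$, the problem remains complete when $F$ is a diffeomorphism of the whole space. Thus the computational form of Hadamard's global inverse function theorem is complete for this class already for cubic maps. To our knowledge, no complete problem without circuits in its input was previously known for PromiseUEOPL.

The main difficulty is that a diffeomorphism has exactly one preimage for every right-hand side. The construction must therefore behave correctly at all points, including those that encode no valid computation. We store checkpoints of a long computation in a few registers, as in Bennett's pebbling [16] and in the hardness proof for one-permutation discrete contraction in [15]. The new ingredient is a product of smooth shears. Each shear depends on unknown checkpoints, but the product is computed by a small formula. We approximate this product by a polynomial diffeomorphism and lower its degree by a matrix version of the reduction of Bass et al. [17].

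Section 2 defines the problems and collects the tools. Section 3 constructs the tensor equations, and Section 4 proves the completeness theorem. Section 5 gives its consequences for least-squares methods, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $|\cdot|_\infty$ for the maximum norm. Running time means bit complexity. A reduction maps instances that satisfy the promise to instances that satisfy the promise, and maps solutions back, both in deterministic polynomial time.

**Definition 2.1.** A tensor is *symmetric* if its entries are invariant under all permutations of the indices. It is *semi-symmetric* if they are invariant under permutations of all indices except the first.

For fixed $m$, every polynomial map $\mathbb R^n\to\mathbb R^n$ of degree at most $m-1$ can be put in the form (2), with semi-symmetric tensors, in polynomial time. We set

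$$J(x)=DF(x),\qquad f(x)=\tfrac12\|F(x)\|^2,\qquad \mathcal L=\{x:f(x)\le f(0)\}.$$

Then $\nabla f=J^\top F$.

**Definition 2.2.** An instance of $\mathrm{Reg}(m)$ consists of the rational entries of semi-symmetric tensors $\mathcal A_2,\dots,\mathcal A_m$, a vector $b\in\mathbb Q^n$, and rationals $\kappa\ge1$ and $\varepsilon>0$, all in binary. It is promised to be *regular*, which means:

- **(A1)** $\mathcal L$ is bounded.
- **(A2)** For every $x\in\mathcal L$, $J(x)$ is nonsingular and $\|J(x)^{-1}\|\le\kappa$.
- **(A3)** Equation (2) has exactly one real solution.

The task is to find $x\in\mathbb Q^n$ with $\|F(x)\|\le\varepsilon$.

**Definition 2.3.** [18, 19] An instance of *Sink-of-Verifiable-Line* (SVL) consists of a string $w_0$, an integer $T$ in binary, and Boolean circuits $\mathsf S,\mathsf V$. Put $w_{i+1}=\mathsf S(i,w_i)$. The promise is that, for $0\le i\le T$, $\mathsf V(i,w)=1$ if and only if $w=w_i$. The task is to find $w_T$.

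Allowing $\mathsf S$ to depend on $i$ changes nothing, since $i$ can be appended to the string.

PromiseUEOPL consists of the promise problems reducible to the following one [15]. Circuits describe a single directed path with a known start and a strictly increasing potential, and the end of the path is sought. SVL is complete for this class. In one direction, let $w_i$ be the last vertex with potential at most $i$. The other direction is the pebbling reduction of [14, 19], as used in [15].

We use Hadamard's theorem [20]: a proper $C^1$ map $\mathbb R^n\to\mathbb R^n$ with everywhere nonsingular Jacobian is a diffeomorphism. We also use, for $n\times n$ matrices,

$$\|A^{-1}\|\le\frac{\|A\|^{n-1}}{|\det A|},\qquad |\det(A+B)-\det A|\le n\|B\|(\|A\|+\|B\|)^{n-1}. \tag{3}$$

An *arithmetic formula* is a binary tree with gates $+$ and $\times$, whose leaves are variables or rational constants. Its *formal degree* is computed by taking maxima at sums and adding at products. The *coefficient sum* of a polynomial map is the sum of the moduli of its coefficients. A formula with $t$ nodes and constants of modulus at most $c$, where $c\ge1$, has formal degree at most $t$ and coefficient sum at most $(2c)^t$. Boolean formulas are regarded as arithmetic ones through $u\wedge u'=uu'$ and $\neg u=1-u$.

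**Lemma 2.1.** *From an SVL instance one can compute in polynomial time integers $q>L\ge1$, a string $u_0$, and Boolean formulas $V$ and $S=(S_1,\dots,S_q)$ with the following properties. There are strings $u_p\in\{0,1\}^q$, $0\le p<2^L$, such that:*

1. *the first $L$ bits of $u_p$ are the binary digits of $p$;*
2. *$V(u)=1$ if and only if $u$ is one of the $u_p$;*
3. *$S(u_p)=u_{p+1}$ for $p<2^L-1$;*
4. *$u_{2^L-1}$ contains $w_T$ in known positions.*

*Proof.* By repeating the last string, assume $T=2^a-1$. Let $\bar w_i$ consist of $i$, $w_i$ and the values of all gates of $\mathsf V$ on $(i,w_i)$. These strings are recognized by a conjunction of conditions on at most three bits each.

There is a circuit of polynomial size that maps $\bar w_i$ to $\bar w_{i+1}$ for $i<T$. Pad it to $2^d-1$ gates, listed in topological order, and let $c_1,c_2,\dots$ be their values on $\bar w_i$. Put $L=a+d$. For $p=2^di+k$ with $0\le k<2^d$, put

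$$u_p=(p,\bar w_i,c_1,\dots,c_k,0,\dots,0).$$

The formula $V$ checks $\bar w_i$, its agreement with $p$, the first $k$ gate equations and the trailing zeros. The formulas $S$ increment $p$. If $k<2^d-1$, they evaluate one more gate. Otherwise they replace $\bar w_i$ by the stored output and clear the gate values. Comparisons, increments and single gate evaluations have formulas of polynomial size. ∎

**Lemma 2.2.** *For every sufficiently large integer $M$ there is a smooth $\sigma:\mathbb R\to[0,1]$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $|\sigma'|\le M$. Moreover, one can compute in time polynomial in $M$ a rational polynomial $\tilde\sigma$ with*

$$|\sigma-\tilde\sigma|+|\sigma'-\tilde\sigma'|\le2^{-M}\quad\text{on }[-M^3,M^3].$$

*Proof.* Let $R=2M^3$ and take the Landau kernel $k(t)=(1-t^2/R^2)^{32MR^2}$ on $[-R,R]$. Then $k\ge\frac12$ for $|t|\le1/(8\sqrt M)$, and $k\le e^{-2M}$ for $\frac14\le|t|\le R$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Define

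$$\sigma(t)=\frac{\int_{-\infty}^{t-1/2}k\psi}{\int_{\mathbb R} k\psi},\qquad \tilde\sigma(t)=\frac{\int_{-R}^{t-1/2}k}{\int_{-R}^Rk}.$$

Both denominators are at least $1/(8\sqrt M)$, so $|\sigma'|\le8\sqrt M$. The integrands differ by at most $e^{-2M}$ on $[-R,R]$. Hence both errors are at most $M^{O(1)}e^{-2M}$. ∎

## 3. Construction of the tensor equations

Fix an SVL instance in the form of Lemma 2.1. Below, "poly" denotes a polynomial in its size. Put

$$H=4L+3,\qquad v_p=Hu_p,\qquad N=qL.$$

The variable $z=(z_1,\dots,z_L)\in\mathbb R^N$ consists of $L$ registers $z_j\in\mathbb R^q$. Let $M\ge2Hq$ be a large integer, to be fixed in Lemma 4.5. For integers $a\ge1$ and $y\in\mathbb R^q$, define

$$\theta_a(t)=\sigma(a+1-t)\,\sigma(a+1+t),\qquad \beta_a(y)=\prod_{c=1}^q\theta_a(y_c).$$

Then $|\theta_a'|\le M$, $0\le\beta_a\le1$, and

$$\beta_a(y)=1\ \text{ if }|y|_\infty\le a,\qquad \beta_a(y)=0\ \text{ if }|y|_\infty\ge a+1. \tag{4}$$

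Write a position $1\le p<2^L$ in binary as $p_1\cdots p_L$, with the most significant digit first. Its *level* is the index of its last digit $1$. Let $p[i]$ be the position $p_1\cdots p_{i-1}10\cdots0$, which has level $i$. If $p$ has level $j$, then $p[1],\dots,p[j]=p$ are the midpoints visited by a binary search for $p$. For such $p$, define the weight

$$\omega_p(z)=\prod_{i\le j}\beta_j\Big(\frac{z_i}{M^2}\Big)\prod_{\substack{i<j\\p_i=1}}\beta_j(z_i-v_{p[i]})\prod_{\substack{i<j\\p_i=0}}\big(1-\beta_{2L+1-j}(z_i-v_{p[i]})\big). \tag{5}$$

Thus the search moves right when register $i$ is near the correct checkpoint, and left when it is far from it. The target and the residual of register $j$ are

$$\tau_j(z)=\sum_{p\text{ of level }j}\omega_p(z)v_p,\qquad r_j(z)=z_j-\tau_j(z).$$

The target $\tau_j$ depends only on $z_1,\dots,z_j$. We cannot evaluate it directly, because the $v_p$ are unknown. We therefore switch it on only where all later residuals are small:

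$$G_j(z)=z_j-\tau_j(z)\prod_{k>j}\beta_j(r_k(z)),\qquad j=1,\dots,L. \tag{6}$$

Call a function of $z$ an *atom* if it has the form $\sigma(\alpha t+\alpha')$, where $t$ is one coordinate of $z$, $\alpha\in\{\pm1,\pm M^{-2}\}$, and $\alpha'$ is an integer with $|\alpha'|\le2H$. Lemma 4.4 shows that $E(z)=G(z)-z$ has small formulas in the atoms. Replace $\sigma$ by $\tilde\sigma$ in these formulas to obtain a polynomial map $\tilde E$, and put

$$P(z)=z+\tilde E(z)+\Big(\frac{\|z\|^2}{\rho^2}\Big)^{K}z,\qquad \rho=2N(L+1)M^2. \tag{7}$$

The integer $K$ is also fixed in Lemma 4.5. It remains to lower the degree of $P$.

**Order three.** Introduce a variable $w_g$ for each gate $g$ in the formulas for $P$. Let $e_g$ be $w_g$ minus the sum or product of its two operands, according to the type of $g$. Each operand is a variable or a constant, so $e_g$ is at most quadratic. Let $w_{\rm out}$ collect the $N$ output gates. For a large integer $\Lambda$, put

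$$F(z,w)=\big(w_{\rm out},\,\Lambda e(z,w)\big). \tag{8}$$

Move the origin to the point at which $z=0$ and $e=0$.

**Order at least four.** A *word of length $k$* is a product of $k$ rectangular matrices with affine entries. We consider maps whose components are grouped into blocks, each block being a matrix that is a sum of words.

A formula with $t$ nodes is a $1\times1$ word whose length and matrix dimensions are at most $2t$. For a product, concatenate the two words. For a sum, pad them to equal length, combine their factors block-diagonally, and multiply by $(1,1)$ on the left and $(1,1)^\top$ on the right. Hence $\Phi_0=P$ has the required form.

One round transforms $\Phi_i$ into $\Phi_{i+1}$ as follows. Split every word $W$ of length $k\ge4$ as $W_1W_2$, with lengths $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Introduce matrices $U_1,U_2$ of new variables, append the blocks $U_1+W_1$ and $U_2+W_2$, and replace $W$ by

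$$W-(U_1+W_1)(U_2+W_2)=-U_1U_2-U_1W_2-W_1U_2. \tag{9}$$

When all words have length at most three, we have a cubic map $\Phi:\mathbb R^\nu\to\mathbb R^\nu$.

To obtain symmetric tensors we use the doubling device of Meng [21]. Let $n=2\nu+2$ and

$$h(X,Y,\xi,\zeta)=Y^\top\Phi(X)+\xi\zeta+\sum_{\ell=2}^m\frac{\zeta^\ell}{\ell}.$$

Let $Z$ be the $n\times n$ matrix whose $i$-th column is $\mathbf e_n+\gamma\mathbf e_i$, where the $\mathbf e_i$ are the unit vectors. For a small rational $\gamma>0$ and a large integer $\Lambda$, put

$$F(x)=\Lambda Z^\top\nabla h(Zx). \tag{10}$$

**Algorithm 1.** Reduction from SVL to $\mathrm{Reg}(m)$.

- **Step 1.** Compute $u_0,V,S$ by Lemma 2.1 and the formulas for $E$ by Lemma 4.4.
- **Step 2.** Choose $M,K$ by Lemma 4.5 and form $P$ by (7).
- **Step 3.** Form $F$ by (8) if $m=3$, and by (10) if $m\ge4$.
- **Step 4.** Output the tensors of $F$, the tolerance $\varepsilon=\frac12$, and the bound $\kappa$ from Lemma 4.6 or 4.8.
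- **Step 5.** Given a solution $x$, extract $z$ from $x$ if $m=3$, and from $Zx$ if $m\ge4$. Round $z_L/H$ to a binary string and read off $w_T$.

**Remark 3.1.** The lifting (8) is controlled only where the gate errors $e_g$ are small, which suffices on the level set. The transformation (9) is an exact change of coordinates, so it preserves nonsingularity everywhere.

## 4. Complexity analysis

We first study the smooth map $G$, then the polynomial maps derived from it, and finally the converse reduction.

**Lemma 4.1.** *(a) At every $z$, at most one weight of level $j$ is nonzero. In particular, $|\tau_j|_\infty\le H$.*

*(b) Let $j<k\le L$. If $\beta_j(y)\ne0$, then $\beta_k(y)=1$. If $1-\beta_{2L+1-j}(y)\ne0$, then $1-\beta_{2L+1-k}(y)=1$.*

*Proof.* Two distinct positions of level $j$ first differ in a digit $i<j$, and they have the same $p[i]$. If both weights were nonzero, (4) would give

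$$L+1\le2L+1-j<|z_i-v_{p[i]}|_\infty<j+1\le L+1,$$

which is impossible. Part (b) follows directly from (4). ∎

**Lemma 4.2.** *The map $G$ is a diffeomorphism with $\det DG\ge2^{-L}$. It satisfies $G(z)=z$ whenever $|z|_\infty\ge(L+1)M^2$. Moreover,*

$$|G(z)|_\infty\le1\quad\Longrightarrow\quad|z_L-v_{2^L-1}|_\infty\le1. \tag{11}$$

*Proof.* We claim that

$$\prod_{k>j}\beta_j(r_k)=\prod_{k>j}\beta_j(G_k). \tag{12}$$

Suppose that $|r_k|_\infty<j+1$ for all $k>j$. Then the product in (6) equals one at every level $k>j$, so $G_k=r_k$ for these $k$. Suppose instead that $|G_k|_\infty<j+1$ for all $k>j$. Then the same equalities follow by downward induction from $G_L=r_L$. If neither condition holds, both sides of (12) vanish. This proves the claim.

Let $\Sigma_j$ be the map that changes only register $j$, by

$$z_j\longmapsto z_j-\tau_j(z)\prod_{k>j}\beta_j(z_k).$$

Since $\tau_j$ depends only on $z_1,\dots,z_j$, equation (12) gives

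$$G=\Sigma_1\circ\Sigma_2\circ\cdots\circ\Sigma_L.$$

With the other registers fixed, $\Sigma_j$ has the form $z_j\mapsto z_j-\beta_j(z_j/M^2)c$ with $|c|_\infty\le H$. The derivative of the subtracted term has rank at most one, and its operator norm for $|\cdot|_\infty$ is at most $Hq/M\le\frac12$. Hence $\Sigma_j$ is a diffeomorphism with determinant at least $\frac12$.

If $G_j(z)\ne z_j$, then (5) gives $|z_i|_\infty<(j+1)M^2$ for $i\le j$. For $k>j$, it follows from (6) that $|z_k|_\infty<H+j+1\le M^2$. This proves the second assertion.

Finally, let $|G(z)|_\infty\le1$. Downward induction gives $r_j=G_j$ for all $j$, so $|z_j|_\infty\le H+1$. Put $p=2^L-1$. If $|z_i-v_{p[i]}|_\infty\le1$ for all $i<j$, then $\omega_{p[j]}(z)=1$. Thus $\tau_j=v_{p[j]}$ and $|z_j-v_{p[j]}|_\infty\le1$. Induction on $j$ proves (11). ∎

The next lemma shows that a checkpoint affects $G(z)$ only when it, or its predecessor, can be read from $z$. Put $z_0=v_0$. For $p$ of level $j$, define

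$$d_{p,k}=\beta_{2L}(z_k-v_{p-1})\quad(0\le k\le L),\qquad d_{p,L+1}=\beta_{2L}(z_j-v_p),$$

$$\lambda_p=1-\prod_{k=0}^{L+1}(1-d_{p,k}),\qquad \hat\tau_j=\sum_{p\text{ of level }j}\omega_p\lambda_pv_p,\qquad \hat r_j=z_j-\hat\tau_j.$$

**Lemma 4.3.** *For all $z$ and $j$,*

$$G_j(z)=z_j-\hat\tau_j(z)\prod_{k>j}\beta_j(\hat r_k(z)). \tag{13}$$

*Proof.* We first show that

$$|r_k|_\infty\le j+1\ \text{ for all }k>j\quad\Longrightarrow\quad\hat\tau_j=\tau_j. \tag{14}$$

Assume the left side, and let $p$ have level $j$ with $\omega_p(z)\ne0$. We must show $\lambda_p=1$. This is clear if $|z_j-v_p|_\infty\le2L$, so assume $|z_j-v_p|_\infty>2L$.

Suppose that $j=L$. If $p=1$, then $d_{p,0}=1$. Otherwise $p-1$ has some level $i<L$, and then $p_i=1$ and $p[i]=p-1$. Since $\omega_p\ne0$, we have $|z_i-v_{p-1}|_\infty<L+1\le2L$. Hence $d_{p,i}=1$.

Suppose that $j<L$, and put $p'=p-1=p_1\cdots p_{j-1}01\cdots1$. We prove by induction on $k=j+1,\dots,L$ that

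$$\omega_{p'[k]}(z)=1,\qquad |z_k-v_{p'[k]}|_\infty\le j+1.$$

Consider the factors of $\omega_{p'[k]}$ in (5).

- The factors $\beta_k(z_i/M^2)$ equal one. For $i\le j$, use $\omega_p\ne0$ and Lemma 4.1(b). For $j<i\le k$, use $|z_i|_\infty\le H+j+1\le M^2$.
- For $i<j$, the digit and the checkpoint are those of $p$. The factor equals one by Lemma 4.1(b).
- For $i=j$, the factor is $1-\beta_{2L+1-k}(z_j-v_p)$. It equals one because $k\ge2$ and $|z_j-v_p|_\infty>2L$.
- For $j<i<k$, the factor is $\beta_k(z_i-v_{p'[i]})$. It equals one by the induction hypothesis.

Thus $\tau_k=v_{p'[k]}$ by Lemma 4.1(a), and the bound on $r_k$ completes the induction. Since $p'[L]=p-1$, we obtain $d_{p,L}=1$. This proves (14).

Now fix $j$. If $|r_k|_\infty<j+1$ for all $k>j$, then (14) applies at levels $j,\dots,L$ and gives (13). If $|\hat r_k|_\infty<j+1$ for all $k>j$, then (14) and downward induction give $\hat r_k=r_k$ for these $k$, which is the previous case. Otherwise the products in (6) and (13) both vanish. ∎

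**Lemma 4.4.** *One can compute in polynomial time arithmetic formulas for the components of $E=G-\mathrm{id}$ whose leaves are atoms or the constants $0,\pm1$. Their size does not depend on $M$.*

*Proof.* For $y\in\mathbb R^q$ and $a\le2L$, put

$$B_a(y)=\prod_{c=1}^q\big(\theta_a(y_c)+\theta_a(y_c-H)\big),\qquad \operatorname{bit}(y)=\big(\sigma(y_c-2L-1)\big)_{c=1}^q.$$

Expanding the product gives $B_a(y)=\sum_{u\in\{0,1\}^q}\beta_a(y-Hu)$. Since $H=4L+3$, a nonzero term must have $u=\operatorname{bit}(y)$. Hence, for every polynomial $\Psi$,

$$\sum_{u\in\{0,1\}^q}\beta_a(y-Hu)\Psi(u)=B_a(y)\,\Psi(\operatorname{bit}(y)). \tag{15}$$

Take $\Psi(u)$ to be $V(u)$ times the test that the first $L$ bits of $u$ equal a position $p'$. Then (15) expresses $\beta_a(y-v_{p'})$ by a formula of polynomial size in the atoms and the digits of $p'$.

Fix $j$. For $p$ of level $j$, each digit of $p$, $p-1$ and $p[i]$, $i<j$, is a constant or one of $p_1,\dots,p_{j-1}$. Therefore

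$$\omega_p\prod_{k'<k}(1-d_{p,k'})=\Theta_k(p_1,\dots,p_{j-1})$$

for a formula $\Theta_k$ of polynomial size in the atoms and these digits. Since $\lambda_p=\sum_kd_{p,k}\prod_{k'<k}(1-d_{p,k'})$, we have

$$\hat\tau_j=\sum_{k=0}^{L+1}\ \sum_{p\text{ of level }j}d_{p,k}\,\Theta_k(p_1,\dots,p_{j-1})\,v_p.$$

Write $\Theta_k(u)$ for $\Theta_k$ evaluated on the first $j-1$ bits of $u$. Let $I^-(u)$ test whether bits $j,\dots,L$ of $u$ are $01\cdots1$, and let $I^+(u)$ test whether they are $10\cdots0$. For $k\le L$, the inner sum equals

$$\sum_u\beta_{2L}(z_k-Hu)\,V(u)\,I^-(u)\,\Theta_k(u)\,HS(u).$$

For $k=L+1$, it equals

$$\sum_u\beta_{2L}(z_j-Hu)\,V(u)\,I^+(u)\,\Theta_{L+1}(u)\,Hu.$$

A second use of (15) removes the sums over $u$. The values of $\sigma$ that involve the constant register $z_0$ have integer arguments, so they are known zeros and ones.

Thus $\hat\tau_j$ has formulas of polynomial size, and (13) gives the same for $E$. Only a bounded number of substitutions are nested, and the integer $H$ is a sum of ones. ∎

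**Lemma 4.5.** *One can choose $M,K\le\mathrm{poly}$ and $\eta\ge2^{-\mathrm{poly}}$ so that $P$ has formulas of polynomial size and formal degree at most $2K+1$, and the following holds. Let $P'=P+Q$, where $Q$ has degree at most $2K+1$ and coefficient sum at most $\eta$. Then $P'$ is a diffeomorphism and, for all $z$,*

$$|\det DP'(z)|\ge2^{-N},\qquad \|z\|\le\max\{\rho/2,\ 2\|P'(z)\|\}, \tag{16}$$

$$\|P'(z)\|\le\tfrac12\quad\Longrightarrow\quad|z_L-v_{2^L-1}|_\infty\le1. \tag{17}$$

*Proof.* Take $M$ large enough that $2\rho+2H\le M^3$. On the ball $\|z\|\le2\rho$, Lemma 2.2 then applies to every atom. As a polynomial in the atoms, $E$ has degree at most poly and coefficient sum at most $2^{\rm poly}$. Hence there is $1\le\Delta\le2^{\rm poly}$, independent of $M$, such that on this ball

$$\|DG\|\le\Delta M,\qquad \|\tilde E-E\|+\|D\tilde E-DE\|\le\Delta M2^{-M}.$$

Put $\delta=3\Delta M2^{-M}$ and fix $M\le\mathrm{poly}$ so that

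$$N\delta(\Delta M+1)^{N-1}\le2^{-L-1}. \tag{18}$$

In particular, $\delta\le\frac14$.

Let $t\le\mathrm{poly}$ bound the formal degree of $\tilde E$. For some $C\le2^{\rm poly}$, we have $\|\tilde E\|+\|D\tilde E\|\le C\|z\|^t$ when $\|z\|\ge1$. Choose $K$, and then $\eta$, so that

$$2K\ge t,\qquad 2^{2K-t}\ge2C\rho^t,\qquad(\rho+2K+1)4^{-K}\le\frac\delta3,\qquad \eta(2K+2)(2\rho)^{2K+1}\le\frac\delta3.$$

Then $\|Q\|+\|DQ\|\le\delta/3$ for $\|z\|\le2\rho$. Write $\varphi=(\|z\|/\rho)^{2K}$. The Jacobian of $\varphi z$ is symmetric, with eigenvalues between $\varphi$ and $(2K+1)\varphi$. We distinguish three regions.

*Region $\|z\|\le\rho/2$.* Here $P'-G$ and its derivative have norm at most $\delta$. Lemma 4.2, (3) and (18) give $\det DP'\ge2^{-L-1}\ge2^{-N}$.

*Region $\rho/2\le\|z\|\le2\rho$.* By Lemma 4.2, $E$ vanishes near $z$. So $\tilde E+Q$ and its derivative have norm at most $\delta$.

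*Region $\|z\|\ge2\rho$.* The choices of $K$ and $\eta$ give $\|D\tilde E\|,\|DQ\|\le\varphi/2$ and $\|\tilde E\|,\|Q\|\le\varphi\|z\|/2$.

In the last two regions it follows that

$$y^\top DP'(z)y\ge\tfrac12\|y\|^2\quad\text{for all }y,\qquad z^\top P'(z)\ge\tfrac12\|z\|^2.$$

The first inequality bounds all singular values below by $\frac12$, and the second gives $\|z\|\le2\|P'(z)\|$. This proves (16), so Hadamard's theorem applies.

If $\|P'(z)\|\le\frac12$, then (16) puts $z$ in the first region. Hence $\|G(z)\|\le1$, and (11) gives (17). ∎

**Lemma 4.6.** *For suitable $\Lambda,\kappa\le2^{\rm poly}$, the quadratic map (8) is regular. Every point with $\|F\|\le\frac12$ satisfies $|z_L-v_{2^L-1}|_\infty\le1$.*

*Proof.* The map $(z,w)\mapsto(z,e)$ is a triangular polynomial automorphism with determinant one. In the coordinates $(z,e)$,

$$F=(P_e(z),\Lambda e),$$

where $P_e$ is computed by the formulas for $P$ with $e_g$ added at each gate $g$. Every $w_g$ is a polynomial in $(z,e)$ of degree at most poly and coefficient sum at most $2^{\rm poly}$.

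For fixed $e$ with $\|e\|\le1$, the map $P_e-P$ has degree at most $2K+1$ and coefficient sum at most $2^{\rm poly}\|e\|$. Choose $\Lambda\ge\|P(0)\|+1$ so that Lemma 4.5 applies to $P_e$ whenever $\Lambda\|e\|\le\|P(0)\|+1$.

At the new origin, $\|F\|=\|P(0)\|$. Thus Lemma 4.5 applies at every point of $\mathcal L$ and at every point with $\|F\|\le\frac12$. By (16), $z$ is bounded by $2^{\rm poly}$ on $\mathcal L$, and hence so is $w$. Also $|\det J|\ge2^{-N}$ there. This gives (A1), and (3) gives (A2).

The equation $F=0$ means $e=0$ and $P(z)=0$, which gives (A3). The last assertion is (17). ∎

**Lemma 4.7.** *The cubic map $\Phi$ is computable in polynomial time. It is a diffeomorphism with $|\det D\Phi|\ge2^{-N}$ and*

$$\|X\|\le(2+\|\Phi(X)\|)^{\rm poly}. \tag{19}$$

*There is $\varepsilon_0\ge1/\mathrm{poly}$ such that $\|\Phi(X)\|\le\varepsilon_0$ implies $\|P(z)\|\le\frac12$, where $z$ consists of the original variables in $X$.*

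*Proof.* A word of length $k\ge4$ produces words of length at most $k'=\lceil k/2\rceil+1$, and $k'-3\le(k-3)/2$. So the number $R$ of rounds satisfies $2^R\le\mathrm{poly}$. Each round multiplies the number of words by at most seven and does not increase the matrix dimensions. Hence $\nu\le\mathrm{poly}$, and the final words can be expanded in polynomial time.

By (9),

$$\Phi_{i+1}=A_i\circ(\Phi_i\times\mathrm{id})\circ A_i'.$$

Here $A_i'$ fixes the old variables and adds $W_1,W_2$ to $U_1,U_2$. The map $A_i$ fixes the new output blocks and subtracts their pairwise products from the old blocks. Both are polynomial automorphisms with determinant one. Lemma 4.5 therefore shows that $\Phi$ is a diffeomorphism with the stated determinant bound.

Fix $X$, and let $b_i$ be the maximum norm of $\Phi_i$ at the corresponding variables of $X$. The form of $A_i^{-1}$ gives

$$b_i\le b_{i+1}+\nu b_{i+1}^2. \tag{20}$$

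If $b_R\le\varepsilon_0:=1/(2^{R+1}\nu)$, then (20) gives $b_i\le2b_{i+1}$ at every step. Thus $b_0\le1/(2\nu)$ and $\|P(z)\|\le\frac12$.

In general, (20) bounds every $b_i$ by $\bar b=(2\nu\max\{1,b_R\})^{2^R}$. By (16), $\|z\|\le\rho+2N\bar b$. Choose $a_0\ge\nu\bar b$ that bounds the norm of every product of consecutive factors in a word of $\Phi_0$. We can take $a_0\le(2+b_R)^{\rm poly}$.

Suppose that $a_i\ge a_0$ is such a bound for $\Phi_i$. The new variables satisfy $\|U_1\|,\|U_2\|\le\nu\bar b+a_i\le2a_i$. Hence $a_{i+1}=4a_i^2$ is such a bound for $\Phi_{i+1}$. All added variables are therefore bounded by $(4a_0)^{2^R}$, which proves (19). ∎

**Lemma 4.8.** *Let $m\ge4$. One can choose $\gamma,\Lambda,\kappa$ of polynomial bit length so that (10) is a regular instance and a diffeomorphism, its tensors are symmetric with positive integer entries, and $|\det J|\ge1$ everywhere. Moreover, $\|F(x)\|\le\frac12$ implies $\|\Phi(X)\|\le\varepsilon_0$, where $Zx=(X,Y,\xi,\zeta)$.*

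*Proof.* We have

$$\nabla h=\Big(D\Phi(X)^\top Y,\ \Phi(X),\ \zeta,\ \xi+\sum_{\ell=2}^m\zeta^{\ell-1}\Big).$$

Its value determines $X,Y,\zeta,\xi$ uniquely, in this order, and every value is attained. Also

$$|\det\nabla^2h|=(\det D\Phi)^2\ge4^{-N}.$$

Hence $\nabla h$ is a diffeomorphism.

The coefficient tensors of $\nabla h$ are $\mathcal C_\ell=D^\ell h(0)/(\ell-1)!$. They are symmetric, and their entries with index $(n,\dots,n)$ equal one. Let $c\ge1$ be an integer that bounds the moduli of all their entries, and put $\gamma=1/(2^{m+1}c)$. The entries of $\mathcal A_\ell$ are

$$\Lambda\,\mathcal C_\ell(\mathbf e_n+\gamma\mathbf e_{i_1},\dots,\mathbf e_n+\gamma\mathbf e_{i_\ell})\ge\Lambda(1-2^m\gamma c)>0.$$

Since $\det Z=\gamma^{n-1}(1+\gamma)\ne0$, the map $F$ is a diffeomorphism. Choose $\Lambda$ to clear all denominators and to satisfy

$$\Lambda^n(\det Z)^24^{-N}\ge1,\qquad \Lambda\ge\|Z^{-1}\|/\varepsilon_0.$$

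This gives integrality, the determinant bound and the last assertion.

On $\mathcal L$ we have $\|\nabla h(Zx)\|\le2^{\rm poly}$. Then (19) bounds $X$, inequality (3) bounds $D\Phi(X)^{-1}$ and hence $Y$, and the last two components bound $\zeta$ and $\xi$. All these bounds are $2^{\rm poly}$. So $x$ and $J(x)$ are bounded by $2^{\rm poly}$ on $\mathcal L$, and (3) supplies $\kappa$. ∎

For the converse we follow the Newton homotopy. SVL requires exactly one valid string at each position, so the points of the homotopy path must be rounded canonically. We use shifted grids, a standard device in derandomization (see, e.g., [22]).

**Lemma 4.9.** *For every fixed $m\ge3$, $\mathrm{Reg}(m)$ reduces to SVL.*

*Proof.* Assume $\|b\|>\varepsilon$, since otherwise $x=0$ is a solution. By (A1) and (A2), $F$ is a proper local diffeomorphism from $\{\|F\|<\|b\|\}$ to the open ball of radius $\|b\|$. It is therefore a covering, and (A3) makes it a bijection.

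For $0<t\le1$, let $x(t)$ be the preimage of $y_t=(1-t)F(0)$. The local inverse at the origin shows that $x(t)\to0$ as $t\to0$. Moreover, $\|x'(t)\|\le\kappa\|b\|$.

Compute $C\ge1$, of polynomial bit length, that bounds $\|J\|$ and the Lipschitz constant of $J$ on the ball of radius $\kappa\|b\|+1$. Let

$$\mathcal N_t(x)=x-J(x)^{-1}(F(x)-y_t).$$

If $\|x-x(t)\|\le1/(2\kappa C)$, then $\|J(x)^{-1}\|\le2\kappa$ and $\|\mathcal N_t(x)-x(t)\|\le\kappa C\|x-x(t)\|^2$.

Choose a rational $\delta>0$ of polynomial bit length such that $\eta=Cn\delta$ and $\mu=\delta/(8n+8)$ satisfy

$$\eta\le\frac\varepsilon2,\qquad2\kappa\eta\le\frac1{2\kappa C},\qquad\kappa C(2\kappa\eta)^2\le\mu.$$

Choose a rational $t_0$ with $\eta<t_0\|b\|\le2\eta$. We claim that, for $t\in[t_0,1]$ and every $x\in\mathbb R^n$,

$$\|F(x)-y_t\|\le\eta\ \Longrightarrow\ \|x-x(t)\|\le2\kappa\eta\ \Longrightarrow\ \|\mathcal N_t(x)-x(t)\|\le\mu. \tag{21}$$

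The second implication follows from the Newton estimate. For the first, put $y=F(x)$. The map $x'\mapsto x'-J(x(t))^{-1}(F(x')-y)$ is a $\frac12$-contraction of the closed ball of radius $2\kappa\eta$ about $x(t)$ into itself. So $y$ has a preimage in that ball. Since $\|y\|<\|b\|$, this is its only preimage.

For $k=0,\dots,n$, consider the grid

$$\Gamma_k=\delta\Big(\mathbb Z^n+\frac k{n+1}(1,\dots,1)\Big).$$

Call a grid point $c$ *admissible at $t$* if

$$\|F(c)-y_t\|\le\eta\qquad\text{and}\qquad|\mathcal N_t(c)-c|_\infty\le\frac\delta2-3\mu.$$

For rational $t$, this can be tested exactly in polynomial time, and the test depends only on $c$ and $t$.

An admissible point exists. In each coordinate, the rounding boundaries of the $n+1$ grids are spaced $8\mu$ apart. So each coordinate of $x(t)$ is at distance less than $4\mu$ from a boundary of at most one grid. Some grid therefore contains a point $c$ with $|c-x(t)|_\infty\le\delta/2-4\mu$. This point satisfies the first condition by the choice of $C$, and the second by (21).

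Conversely, (21) shows that every admissible $c\in\Gamma_k$ satisfies $|c-x(t)|_\infty\le\delta/2-2\mu$. Hence $c$ is the unique nearest point of $\Gamma_k$ to any $\mu$-approximation of $x(t)$. Let $c(t)$ be the admissible point with the least $k$.

The point $c(t)$ can be computed from any rational $x$ with $\|x-x(t)\|\le2\kappa\eta$. Round $\mathcal N_t(x)$ to each of the $n+1$ grids, and return the first admissible result.

Finally, choose an integer $T\ge\|b\|/\eta$ of polynomial bit length and put $t_i=t_0+i(1-t_0)/T$. Let $w_i$ be a fixed-length binary encoding of the integer vector $(n+1)c(t_i)/\delta$.

- The string $w_0$ is computed from $x=0$, since $\|x(t_0)\|\le2\kappa\eta$.
- The string $w_{i+1}$ is computed from $c(t_i)$, since $\|c(t_i)-x(t_{i+1})\|\le\eta+\kappa\eta\le2\kappa\eta$.
- To verify a candidate $c$ at position $i$, first check $\|F(c)-y_{t_i}\|\le\eta$. Then compute $c(t_i)$ from $c$ and compare the encodings.

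These procedures give circuits $\mathsf S,\mathsf V$ of polynomial size that satisfy the SVL promise. The last point satisfies $\|F(c(1))\|\le\eta\le\varepsilon$. ∎

**Theorem 4.1.** *For every fixed $m\ge3$, the problems $\mathrm{Reg}(m)$ and SVL reduce to each other. Hence $\mathrm{Reg}(m)$ is PromiseUEOPL-complete.*

*For every fixed $m\ge4$, this remains true for the instances that also satisfy:*

1. *$\mathcal A_2,\dots,\mathcal A_m$ are symmetric with positive integer entries;*
2. *$F$ is a diffeomorphism of $\mathbb R^n$, so (2) has exactly one real solution for every right-hand side;*
3. *$|\det J(x)|\ge1$ for all $x\in\mathbb R^n$.*

*Proof.* Lemma 4.9 gives the reduction to SVL.

For the converse, Algorithm 1 runs in polynomial time by Lemmas 2.1, 2.2 and 4.4–4.8. Its output satisfies the promise by Lemma 4.6 if $m=3$. If $m\ge4$, it satisfies the promise and properties 1–3 by Lemma 4.8.

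Let $\|F(x)\|\le\frac12$. For $m=3$, Lemma 4.6 gives $|z_L-v_{2^L-1}|_\infty\le1$. For $m\ge4$, the same bound follows from Lemmas 4.8 and 4.7 and from (17). Since $H>2$, rounding $z_L/H$ yields $u_{2^L-1}$, which contains $w_T$. ∎

**Remark 4.1.** For $m=3$, the construction guarantees nonsingularity on $\mathcal L$, but not on all of $\mathbb R^n$. The case of quadratic diffeomorphisms of $\mathbb R^n$ is not settled here.

## 5. Consequences for least-squares methods

Theorem 4.1 is unconditional. Known results on SVL turn it into statements about running time.

**Corollary 5.1.** *Fix $m\ge3$.*

*(a) A polynomial-time algorithm for $\mathrm{Reg}(m)$ would give polynomial-time algorithms for P-matrix linear complementarity, simple stochastic games and parity games.*

*(b) If one-way permutations and indistinguishability obfuscation for all circuits exist, both secure against polynomial-size adversaries, then $\mathrm{Reg}(m)$ has no randomized polynomial-time algorithm.*

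*For $m\ge4$, both statements hold for the restricted instances in Theorem 4.1.*

*Proof.* The problems in (a) belong to PromiseUEOPL [15]. Under the assumptions in (b), Garg et al. [23] construct an efficiently samplable distribution of SVL instances on which every polynomial-time algorithm has negligible success probability. Apply Theorem 4.1. ∎

These instances are covered by the usual convergence theory. On the level set of a regular instance,

$$\|\nabla f(x)\|\ge\kappa^{-1}\|F(x)\|. \tag{22}$$

For the ML-BFGS method started at the origin, [6, Theorem 4.1] gives $\liminf\|\nabla f(x_k)\|=0$. Since $f(x_k)$ decreases, (22) implies $F(x_k)\to0$. By (A1) and (A3), the whole sequence converges to the solution. The next corollary shows that reaching a prescribed gradient tolerance is nevertheless as hard as SVL.

**Corollary 5.2.** *SVL reduces to the following problem. The input is an explicit polynomial $f$ of degree six and a rational $\varepsilon'>0$, with the promise that $f=\frac12\|F\|^2$ for a cubic diffeomorphism $F$. The task is to find $x$ with $f(x)\le f(0)$ and $\|\nabla f(x)\|\le\varepsilon'$.*

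*Proof.* Use the instances of Theorem 4.1 with $m=4$, put $\varepsilon'=1/(2\kappa)$, and apply (22). ∎

Such an $f$ has exactly one stationary point, which is a nondegenerate global minimizer. All its sublevel sets of positive height are diffeomorphic to closed balls.

**Remark 5.1.** The entries and $\kappa$ have polynomial bit length, but their values may be exponentially large. Corollary 5.1(b) concerns running times polynomial in the bit length. It does not exclude bounds polynomial in $\kappa$ and the magnitudes of the entries.

## 6. Conclusion

This paper has determined the complexity of real GSTEs with a bounded initial level set, a unique solution and a given bound on the inverse Jacobian. The problem is PromiseUEOPL-complete for every fixed order $m\ge3$. From order four on, it remains complete for global diffeomorphisms with symmetric positive coefficient tensors. Under the cryptographic assumptions of Corollary 5.1, uniqueness and nonsingularity therefore do not suffice for polynomial-time solvability. Two cases remain open here: quadratic diffeomorphisms, and diffeomorphisms of fixed degree with a positive definite leading tensor.
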